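# Primal-Dual Stability in Convex Optimization: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

Azé and Rahmouni stated that, in normed spaces and under uniform qualification and coerciveness conditions, slice convergence of convex perturbation functions passes to the primal functionals, the dual functionals and the closed value functions. We give a short proof of the last two conclusions under exactly their hypotheses. We prove the first when the space of primal variables is complete, or when the limit function also satisfies the qualification condition. Without some such addition the first conclusion is false: we give a counterexample and a necessary and sufficient condition.

## 1. Introduction and notations

A convex perturbation function $F$ on a product $X\times U$ determines a primal functional $F(\cdot,0)$, a dual functional $F^*(0,\cdot)$ and a value function on $U$. The main result of Azé and Rahmouni [3, Theorem 3.2] asserts that, under two uniform hypotheses, all three follow $F$ along a slice convergent sequence. Finite dimensional antecedents are in [10]. Slice convergence of sums and related operations is also studied in [4], [7], [8], [11], [15], [16]. The closest of these in its aims is the work of El Hajioui and Mentagui [7], which also uses uniform qualification conditions.

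The proof in [3] constructs recovery sequences both for the functions and for their conjugates. We work with the epigraphs alone. The epigraph of the primal functional is a section of $\operatorname{epi}F$, and that of the value function is, up to closure, a projection. A convex combination of two points handles the section (section 2), and one of three points handles the projection (section 3).

The theorem cannot be proved exactly as printed, because its assertion about the primal functionals can fail when $X$ is incomplete (section 4). Our Theorem 3.2 proves the other two assertions with no additional hypothesis and determines exactly when the primal one holds. In particular, it gives the whole theorem when $X$ is a Banach space and $U$ is any normed space.

All spaces are real, products carry the maximum norm, and $B_E$ is the closed unit ball of $E$. We write $\Gamma_0(E)$ for the set of proper lower semicontinuous convex functions on $E$. For a function $g$, we write $\bar g$ for its lower semicontinuous regularization, $g^*$ for its conjugate and $[g\le c]$ for its sublevel sets. The *gap* between two sets is
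$$D(K,C)=\inf\{\|k-z\| : k\in K,\ z\in C\},$$
with $\inf\emptyset=+\infty$, and $d(z,C)=D(\{z\},C)$.

Nonempty closed convex sets $C_n$ converge to such a set $C$ in the *slice topology* $\tau_S$ when the following two conditions hold (see [5], or [3, (4)]):

- $d(z,C_n)\to0$ for every $z\in C$;
- if $B$ is closed, bounded and convex and $D(B,C)>0$, then $D(B,C_n)>0$ for large $n$.

The *dual slice topology* $\tau_S^*$ is defined in the same way for $w^*$-closed convex sets, with $B$ convex and $w^*$-compact. Functions are identified with their epigraphs. We use the following standard form of the definition (compare [9, §2]).

**Lemma 1.1.** *Let $C_n$, $C$ be nonempty convex subsets of a normed space $E$. Then $\overline C=\tau_S\text{-}\lim \overline{C_n}$ if and only if*

(a) *$d(z,C_n)\to0$ for every $z\in C$, and*

(b) *$D(K,C)=0$ for every bounded convex set $K$ that meets infinitely many $C_n$.*

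**Proof.** Closures do not change gaps, and the functions $d(\cdot,C_n)$ are 1-Lipschitz, so (a) is equivalent to the first condition. The second condition gives (b) on taking $B=\overline K$. Conversely, assume (b) and let $D(B,C)=2\delta>0$. The set $K=B+\delta B_E$ has $D(K,C)\ge\delta$. So for large $n$ it misses $C_n$, and then $D(B,C_n)\ge\delta$. □

Apart from the existence of continuous affine minorants for functions in $\Gamma_0$, we quote only one result, Beer's theorem on the continuity of conjugation ([5], [6]). It is also part of the preliminaries of [3], where it is used for all three conclusions. We need it once, in the last line of the main proof.

**Theorem 1.2.** *Let $E$ be a normed space and $g_n,g\in\Gamma_0(E)$. If $g=\tau_S\text{-}\lim g_n$, then $g^*=\tau_S^*\text{-}\lim g_n^*$.*

## 2. Primal stability

Let $X$, $U$ be normed spaces. For $F\in\Gamma_0(X\times U)$ put
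$$f(x)=F(x,0),\qquad \varphi(u)=\inf_{x\in X}F(x,u),$$
and define $f_n$, $\varphi_n$ from $F_n$ in the same way. Given $s>0$, $r\ge0$ and $c\in\mathbb R$, we say that $F$ *satisfies $Q(s,r,c)$* if
$$\text{for every } u\in sB_U \text{ there is } a\in rB_X \text{ with } F(a,u)\le c .$$
The qualification hypothesis (24) of [3] requires, for every $n$,
$$sB_{X\times U}\subset \big((X\times\{0\})\cap rB_{X\times U}\big)-\big([F_n\le c]\cap rB_{X\times U}\big).$$
Applied to the points $(0,-u)$, this inclusion shows that $F_n$ satisfies $Q(s,r,c)$. Conversely, $Q(s,r,c)$ gives the inclusion with $r+s$ in place of $r$.

The first lemma is Robinson's error bound argument [12]. The same convex combination appears in [3, Lemma 2.2], following [2].

**Lemma 2.1.** *Let $F\in\Gamma_0(X\times U)$ satisfy $Q(s,r,c)$, and put $\kappa=\max(1,r,|c|)/s$. Then*
$$d\big((x,t),\operatorname{epi}f\big)\le\kappa\,\|u\|\,\big(1+\|(x,t)\|\big)\quad\text{for all }(x,u,t)\in\operatorname{epi}F. \tag{1}$$

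**Proof.** We may assume $u\neq0$. Choose $a\in rB_X$ with $F(a,-su/\|u\|)\le c$, and put $\theta=\|u\|/(s+\|u\|)$. Since $(1-\theta)u-\theta su/\|u\|=0$, convexity gives $(1-\theta)(x,t)+\theta(a,c)\in\operatorname{epi}f$. This point is at distance $\theta\|(a,c)-(x,t)\|$ from $(x,t)$, and $\theta\le\|u\|/s$. □

The second lemma is the only place where completeness is used. Its proof is the iteration from the open mapping theorem, as in [13], [14].

**Lemma 2.2.** *Let $X$ be complete and let $F=\tau_S\text{-}\lim F_n$ in $\Gamma_0(X\times U)$. If every $F_n$ satisfies $Q(s,r,c)$, then $F$ satisfies $Q(s/2,r+1,c+1)$.*

**Proof.** Consider the closed convex set
$$S=\{(x,u):\|x\|\le r+1,\ F(x,u)\le c+1\}.$$
For $w\in sB_U$, the set $rB_X\times\{w\}\times\{c\}$ meets every $\operatorname{epi}F_n$. By (b), some point $(x',u')\in S$ has $\|w-u'\|\le s/2$.

Given $\|u\|\le s/2$, start from $w_1=2u$. Successively choose $(x_k,u_k)\in S$ with $\|w_k-u_k\|\le s/2$, and put $w_{k+1}=2(w_k-u_k)\in sB_U$. Then
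$$u-\sum_{k=1}^m2^{-k}u_k=2^{-m-1}w_{m+1}\to0,$$
and $x=\sum_{k\ge1}2^{-k}x_k$ exists because $X$ is complete. The pair $(x,u)$ is the limit of the convex combinations $(1-2^{-m})^{-1}\sum_{k=1}^m2^{-k}(x_k,u_k)$, so it belongs to $S$. □

**Theorem 2.3.** *Let $X$, $U$ be normed spaces, let $F=\tau_S\text{-}\lim F_n$ in $\Gamma_0(X\times U)$, and let every $F_n$ satisfy $Q(s,r,c)$. Then $f$ is proper and $f=\tau_S\text{-}\lim f_n$ if and only if $F$ satisfies (1) for some $\kappa>0$. This is the case if $F$ satisfies $Q(s',r',c')$ for some constants, and in particular if $X$ is complete.*

**Proof.** Each $f_n$ is proper, by $Q(s,r,c)$ at $u=0$. Any $(x,u,t)\in\operatorname{epi}F$ is a limit of points $(x_n,u_n,t_n)\in\operatorname{epi}F_n$. Lemma 2.1, applied to $F_n$ at these points with $\kappa_0=\max(1,r,|c|)/s$, gives
$$\limsup_{n\to\infty} d\big((x,t),\operatorname{epi}f_n\big)\le\kappa_0\|u\|\big(1+\|(x,t)\|\big). \tag{2}$$
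For $u=0$ this is condition (a) for the sets $\operatorname{epi}f_n$ and $\operatorname{epi}f$.

Suppose that $F$ satisfies (1). Then $\operatorname{epi}f\ne\emptyset$, so $f$ is proper. Let a bounded convex set $K\subset X\times\mathbb R$ meet infinitely many $\operatorname{epi}f_n$. The set $\{(x,0,t):(x,t)\in K\}$ meets infinitely many $\operatorname{epi}F_n$, so its gap to $\operatorname{epi}F$ is zero. Hence there is a bounded sequence $(x_k,u_k,t_k)\in\operatorname{epi}F$ with $u_k\to0$ and $d((x_k,t_k),K)\to0$. By (1), also $d((x_k,t_k),\operatorname{epi}f)\to0$. Thus $D(K,\operatorname{epi}f)=0$, which is (b).

Conversely, suppose that $f=\tau_S\text{-}\lim f_n$, and let $(x,u,t)\in\operatorname{epi}F$. Any ball centred at $(x,t)$ whose radius exceeds the right side of (2) meets $\operatorname{epi}f_n$ for large $n$. By (b) its gap to $\operatorname{epi}f$ is zero. This gives (1) with $\kappa=\kappa_0$.

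The last sentence of the theorem follows from Lemmas 2.1 and 2.2. □

## 3. Primal-dual stability

We now add the coerciveness hypothesis (25) of [3]: there are real numbers $\lambda$ and $\rho\ge0$ such that
$$\lambda>\limsup_{n\to\infty}\ \inf_X f_n\qquad\text{and}\qquad [f_n\le\lambda]\subset\rho B_X\ \text{ for all } n. \tag{3}$$
Together with $Q(s,r,c)$, it bounds $x$ as soon as $\|u\|$ and $F_n(x,u)$ are bounded above.

**Lemma 3.1.** *Let every $F_n\in\Gamma_0(X\times U)$ satisfy $Q(s,r,c)$, and assume (3). There is $n_0$ such that, for each $M>0$, some $R\ge0$ satisfies*
$$n\ge n_0,\quad \|u\|\le M,\quad F_n(x,u)\le M\quad\Longrightarrow\quad\|x\|\le R. \tag{4}$$

**Proof.** By (3) there are $\mu<\lambda$, an index $n_0$ and points $b_n\in\rho B_X$ with $f_n(b_n)\le\mu$ for $n\ge n_0$. Given $M$, fix $0<\theta<1/(s+M)$ so small that
$$\theta sM+\theta Mc+\big(1-\theta(s+M)\big)\mu\le\lambda .$$
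Let $n,x,u$ be as on the left of (4), and choose $a\in rB_X$ with $F_n(a,-su/M)\le c$. The convex combination
$$\theta s\,(x,u)+\theta M\,(a,-su/M)+\big(1-\theta(s+M)\big)(b_n,0)$$
has the form $(x',0)$, with $f_n(x')\le\lambda$. Hence $\|x'\|\le\rho$, and so $\theta s\|x\|\le2\rho+\theta Mr$. □

We can now prove the main theorem.

**Theorem 3.2.** *Let $X$, $U$ be normed spaces and let $F=\tau_S\text{-}\lim F_n$ in $\Gamma_0(X\times U)$. Assume that every $F_n$ satisfies $Q(s,r,c)$ and that (3) holds. Then $\bar\varphi$ and, for large $n$, $\bar\varphi_n$ belong to $\Gamma_0(U)$, and*
$$\bar\varphi=\tau_S\text{-}\lim_{n\to\infty}\bar\varphi_n, \tag{5}$$
$$F^*(0,\cdot)=\tau_S^*\text{-}\lim_{n\to\infty}F_n^*(0,\cdot). \tag{6}$$
*If $X$ is complete, or if $F$ satisfies $Q(s',r',c')$ for some constants, then also*
$$F(\cdot,0)=\tau_S\text{-}\lim_{n\to\infty}F_n(\cdot,0). \tag{7}$$
*In general, (7) holds if and only if $F$ satisfies (1) for some $\kappa>0$.*

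**Proof.** The assertions about (7) are Theorem 2.3.

We check properness first. By (a), each point of $\operatorname{epi}F$ is a limit of points of $\operatorname{epi}F_n$. So (4) shows that $\|u\|<M$ and $F(x,u)<M$ imply $\|x\|\le R$. Thus, if $G=F$ or $G=F_n$ with $n\ge n_0$, then for $\|u\|<M$
$$\inf_{x\in X} G(x,u)\ge\min\Big(M,\ \inf_{RB_X\times MB_U}G\Big).$$
The right side is finite because $G$ has a continuous affine minorant. As $M$ is arbitrary, these value functions are locally bounded below. They are convex with nonempty domain, so their regularizations belong to $\Gamma_0(U)$.

Let $C_n$ and $C$ be the images of $\operatorname{epi}F_n$ and $\operatorname{epi}F$ under the projection $(x,u,t)\mapsto(u,t)$. The set $C$ lies between the strict epigraph and the epigraph of $\varphi$. So $\overline C=\operatorname{epi}\bar\varphi$, and likewise $\overline{C_n}=\operatorname{epi}\bar\varphi_n$.

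Condition (a) passes to $C_n$ and $C$ because the projection is 1-Lipschitz. For (b), let a convex set $K\subset MB_{U\times\mathbb R}$ meet infinitely many $C_n$. By (4), the bounded convex set $RB_X\times K$ meets infinitely many $\operatorname{epi}F_n$. Therefore
$$D(K,C)\le D(RB_X\times K,\operatorname{epi}F)=0,$$
and (5) follows from Lemma 1.1.

Finally, $(\bar\varphi)^*=\varphi^*=F^*(0,\cdot)$, and likewise for $F_n$. So (6) follows from (5) and Theorem 1.2. □

**Remark 3.3.** Conclusions (7), (6) and (5) are (26), (27) and (28) of [3]. Theorem 3.2 of [3] imposes the qualification condition on the $F_n$ only. If condition (20) of that paper is read as a standing assumption on the limit $F$, then $F$ satisfies a condition $Q(s',r',c')$, and we have proved all three conclusions in arbitrary normed spaces.

**Remark 3.4.** The proof in [3] needs the following steps, none of which occurs above:

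- the exact formula for the conjugate of a sum, taken from [1];
- a quantitative form of Moreau's theorem on coercive functions, proved with gauges and polars;
- uniform bounds on dual variables, which yield a second qualification condition for the $F_n^*$;
- the construction of recovery sequences in the dual space.

Lemma 3.1 and the projection argument take the place of the last three. The first is unnecessary because Theorem 2.3 uses no conjugates. This comparison is with [3] only. We have not checked the full texts of the other papers on slice convergence cited in section 1, and we claim no priority for the individual lemmas.

## 4. Example of instability

We show that (7) can fail under all the hypotheses of [3, Theorem 3.2], even when $U$ is complete and $f$ is proper.

Let $U=c_0$, and let $X=c_{00}$ be its subspace of finitely supported sequences $(x_k)_{k\ge0}$, both with the supremum norm. Define a bounded operator $T:c_0\to c_0$ by $(Tx)_k=2x_{k+1}-x_k$. Let $F$ and $F_n$ be the indicator functions of the closed convex subsets of $X\times U$
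$$S=\{(x,u):x\in B_X,\ u=Tx\},\qquad S_n=\{(x,u):x\in B_X,\ \|u-Tx\|\le2^{-n}\}.$$

*The hypotheses hold.* We have $\operatorname{epi}F\subset\operatorname{epi}F_n$, and every point of $\operatorname{epi}F_n$ is within $2^{-n}$ of $\operatorname{epi}F$. So $F=\tau_S\text{-}\lim F_n$ by Lemma 1.1. Since $\inf f_n=0$ and $\operatorname{dom}f_n\subset B_X$, condition (3) holds with $\lambda=\rho=1$.

Given $u\in B_U$, put $\xi_0=0$ and $\xi_{k+1}=(\xi_k+u_k)/2$. Then $|\xi_k|\le1$ and $\limsup|\xi_k|\le\frac12\limsup|\xi_k|$. Hence $\xi\in B_{c_0}$, and $T\xi=u$. The truncations of $\xi$ lie in $B_X$ and converge to $\xi$, so a sufficiently long truncation $a$ satisfies $(a,u)\in S_n$. Thus every $F_n$ satisfies $Q(1,1,0)$.

*The conclusion fails.* The kernel of $T$ is spanned by $(2^{-k})_{k\ge0}$, which is not in $X$. So $f$ is the indicator function of $\{0\}$. On the other hand,
$$w_n=(1,2^{-1},\dots,2^{-n},0,0,\dots)\in B_X$$
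satisfies $\|Tw_n\|=2^{-n}$, so $f_n(w_n)=0$. The closed bounded convex set $K=\{x\in B_X:x_0=1\}\times\{0\}$ therefore meets every $\operatorname{epi}f_n$, while $D(K,\operatorname{epi}f)=1$. Hence (7) is false.

The example locates the gap in [3]. The proof of Lemma 2.5 there establishes $f_n^*(v)=\inf_yF_n^*(v,y)$ from the qualification condition. To reach its formula (13), it then uses the same identity for $F$, which is not assumed to satisfy that condition. In our example $f^*\equiv0$, whereas for the functional $v:x\mapsto x_0$ and every $y\in U^*$,
$$F^*(v,y)\ge\lim_{n\to\infty}\big(1+\langle Tw_n,y\rangle\big)=1 .$$
The application to optimal control in [3, §4] takes place in Hilbert spaces, so this correction does not affect it.
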